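# The Probe Complexity of Range-Summing k-Wise Independent Random Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches with interval inputs need $k$-wise independent $\pm1$ random variables whose sum over any interval can be computed quickly. We determine how the number of memory accesses per sum must grow with $k$. A scheme may use an unlimited uniformly random seed, a polylogarithmic table precomputed from the seed, and unlimited computation. For a domain of size $N$ and words of $\Theta(\log N)$ bits, the optimal expected number of words read per range-sum is

$$\Theta\big(\min\{\sqrt k,\ \log N/\log\log N\}\big).$$

In the same model, a single variable can be generated by reading one word, for every $k$. The lower bound is unconditional, and so also bounds running time. The matching schemes use long seeds and are efficient only in memory accesses. We also consider schemes with polylogarithmic memory that only have to approximate the joint distribution of any $k$ prefix sums of truly random signs. They still need $\Omega(\log N/\log\log N)$ accesses once $k$ exceeds a large constant times $\log^4N$.

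## 1. INTRODUCTION

An AMS-sketch [3] is a sum of frequencies weighted by random signs $\xi_0,\dots,\xi_{N-1}$. When the input contains intervals, an update adds the sum of the signs over an interval. Rusu and Dobra [16] compared the generating schemes for this task. They found 3-wise independent schemes that are summed very quickly, one of them in constant average time, but no practical scheme with more independence. Their findings concern particular constructions. They do not tell us whether independence *must* make range-summation expensive. The question matters beyond $k=4$, since sketches with small failure probability and sketches for regression use growing degrees of independence [7].

In this paper we answer the question in the cell-probe model, which charges only for reading words of memory. Let $N=2^n$ and let a word have $w\ge n$ bits. Our contributions are:

- We prove that range-summing exactly $k$-wise independent signs takes
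$$\Omega\Big(\min\Big\{\sqrt{kn/w},\ \frac{n}{\log((S+2)w)}\Big\}\Big)$$
probes in expectation. This holds with an unlimited uniform seed and a table of $S$ words that depends arbitrarily on the seed. For unlimited seeds, the closest earlier bound [19] concerns fully independent signs. When $w=\Theta(n)$, we obtain the same order of growth already at $k=(n/\log n)^2$.

- We show that the bound is tight for every $k$ when $S\le w^{O(1)}$ and computation is free. In particular, for $w=\Theta(n)$ there is a non-explicit scheme with a long seed that reads $O(\sqrt k)$ words per sum in expectation. By comparison, the seed of the BCH scheme occupies $\Theta(k)$ words.

- We prove that approximation does not help schemes whose entire memory has $w^{O(1)}$ words. If any $Cw^4$ prefix sums have to be within statistical distance $1/10$ of those of truly random signs, for a large constant $C$, then $\Omega(n/\log w)$ probes are needed. This is also tight. The same guarantee for individual signs costs $O(1)$ probes.

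Section 2 defines the model and Section 3 reviews the known schemes and bounds. The main lower bound is proved in Section 4 and matched in Section 5. Section 6 treats approximate independence, and Section 7 concludes.

## 2. PRELIMINARIES

Throughout, $I=\{0,\dots,N-1\}$, $N=2^n$, $w\ge n\ge2$ and $1\le k\le N$. Logarithms have base 2.

### 2.1 Schemes and Their Cost

**Definition 1 (scheme).** *The seed $H$ is an infinite sequence of independent uniform $w$-bit words. A scheme consists of:*

1. *signs $\xi_i\in\{\pm1\}$, $i\in I$, and a table of $S$ words, all measurable functions of $H$;*
2. *a deterministic algorithm that, given an interval, adaptively probes words of the seed and of the table and, for almost every $H$, returns the sum of the signs in the interval.*

*The cost of the scheme is the maximum, over intervals, of the expected number of probes. The scheme is $k$-wise independent if any $k$ of the signs are uniform on $\{\pm1\}^k$.*

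The seed can be viewed as an ideal hash function. We call the seed and the table together the *memory*, and we call its words *cells*. We ignore the null set of seeds on which the algorithm fails. The cost is at least 1, because $\xi_0$ is not constant.

Write $P(x)=\sum_{i<x}\xi_i$, or $P_H(x)$ when the seed matters. *Query $x$* asks for $P(x)$. Every range-sum is the difference of two prefix sums. The *transcript* of a query is the set of (address, content) pairs that it probes.

A *stream* is an infinite subsequence of the seed. Any distribution on $m$ outcomes can be sampled exactly from a stream with $O(1+(\log m)/w)$ expected probes. To do so, divide $[0,1]$ into $m$ segments and read the stream as a real number until its segment is known. After $j$ words the segment is unknown with probability at most $m2^{-jw}$.

### 2.2 Dyadic Trees

For a power of two $B\ge2$, the *dyadic tree with fan-out $B$* has root $I$. A node $v$ with $|v|\ge2$ is split into $\min(B,|v|)$ intervals of equal length, its children. The tree has fewer than $2N$ nodes. For a node $u$, we write $P(u)$ for the value of $P$ at the left end-point of $u$.

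### 2.3 Probabilistic Inequalities

Let $f$ be a polynomial of degree at most $d$ in independent uniform signs. Hypercontractivity [13, Theorems 9.21 and 9.22] gives, for $q\ge2$,

$$\|f\|_q\le(q-1)^{d/2}\|f\|_2,\qquad \|f\|_2\le e^d\|f\|_1. \tag{1}$$

For even $q$, the moment $E[f^q]$ is unchanged if the signs are only $dq$-wise independent.

We use Talagrand's convex distance inequality [18] in the following form. Let $\mathcal A$ and $\mathcal B$ be events in a finite product of probability spaces. Suppose that for every $H\in\mathcal A$ there are weights $p_c\ge0$ on the coordinates, with $\sum_cp_c^2\le\sigma^2$, such that $\sum_{c:H_c\ne H'_c}p_c\ge1$ for all $H'\in\mathcal B$. Then

$$\Pr[\mathcal A]\Pr[\mathcal B]\le\exp\big(-1/(4\sigma^2)\big). \tag{2}$$

## 3. KNOWN SCHEMES AND BOUNDS

### 3.1 Schemes

The BCH scheme [1] is $k$-wise independent with a seed of $O(kn)$ bits. Reading the whole seed costs $O(1+kn/w)$ probes. Computationally efficient range-summation is known for several code-based schemes with small constant $k$ [5, 9, 16].

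A second approach samples the total sum and splits it recursively along a binary dyadic tree. It appears in Gilbert et al. [10] and Goldreich, Goldwasser and Nussboim [11], and was developed further by Meng et al. [12]. With an ideal hash function, it gives full independence at cost $O(n)$.

### 3.2 Lower Bounds

Siegel [17] considered $k$-wise independent functions with word-sized values. He showed that evaluation with $t<k$ probes requires roughly $k(N/k)^{1/t}$ words of memory. This is strong when the whole memory is small. However, it already applies to single values, and it gives only a constant number of probes once the memory has $N^{\Omega(1)}$ words.

There are two standard ways to generate single signs with $O(1)$ probes despite this bound. One is a long seed or an ideal hash function. The other is to hash the domain into a small table [6] and accept a small statistical error. Sections 4 and 6 show that neither gives constant-cost range-summation at high independence.

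Pătraşcu and Viola [15] proved that storing $N$ arbitrary bits so that prefix sums take $t$ probes requires $N/w^{O(t)}$ redundant bits. Yu [20] gave a matching data structure for a wide range of $t$. Viola [19] extended the lower bound to sampling the prefix sums of $N$ uniform bits from independent random words, which takes $\Omega(n/\log w)$ probes in the worst case. This is the result closest to ours. These lower bounds concern sequences with almost $N$ bits of entropy, whereas a $k$-wise independent sequence may have only $O(kn)$.

## 4. LOWER BOUND FOR k-WISE INDEPENDENT SCHEMES

**Theorem 1.** *There is an absolute constant $c>0$ such that every $k$-wise independent scheme with a table of $S$ words has cost*

$$t\ \ge\ c\cdot\min\Big\{\sqrt{kn/w},\ \frac{n}{\log((S+2)w)}\Big\}.$$

The proof uses a dyadic tree of depth $\Theta(t)$, whose fan-out satisfies $\log B=\Theta(n/t)$. We find $O(t)$ cells that approximately determine the prefix sums at about $\sqrt B$ children of one node. Under $k$-wise independence, making so many correct predictions takes $\Omega(k\log B)$ bits of information, as long as $k$ is at most a small power of $B$. This gives $tw=\Omega(kn/t)$.

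### 4.1 Parameters

Let $T=\lceil4t\rceil\le5t$. Suppose, for a contradiction, that

$$T\le c_0\min\Big\{\sqrt{kn/w},\ \frac n{\log((S+2)w)}\Big\},$$

where $c_0\le1/63$ is a sufficiently small absolute constant. Set

$$D=2T+1,\quad b=\lfloor n/D\rfloor,\quad B=2^b,\quad\lambda=\sqrt B,\quad a=5Tw,\quad\rho=2^{-2a}.$$

Let $q$ be the least even integer with $q\ge64a/b$. Since $n/(6T)\le b\le w$, we have $q\le322Tw/b\le1932T^2w/n$. Therefore

$$2q\le k,\qquad\lambda^{-q/16}\le\rho. \tag{3}$$

Also $\lambda\ge((S+2)w)^{1/(12c_0)}$, while $T\le w$ and $q\le322w^2$. For small enough $c_0$, this gives

$$\lambda\ \ge\ \max\{2^{40},\ 4S,\ 96aT,\ (32q^2)^4\}. \tag{4}$$

We use the nodes of depth at most $D$ in the dyadic tree with fan-out $B$. Each node of depth less than $D$ has exactly $B$ children.

A query is *short* under $H$ if it makes at most $T$ probes. A *fragment* is a subset of the transcript of some short query $x\in I$ under some seed. For each $x$, the decision tree of the algorithm has at most $2^{Tw}$ leaves of depth at most $T$. There are thus at most $N2^{Tw}2^T$ fragments, and at most $2^a$ pairs consisting of a fragment and a node. We say that $H$ *extends* a fragment $\alpha$ if its memory agrees with $\alpha$.

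### 4.2 Kernels

**Definition 2 (kernel).** *A fragment $\alpha$ is a kernel for the node $u$ under $H$ if $H$ extends $\alpha$ and there is a nonempty set $X\subseteq u$ of short queries such that:*

1. *no query in $X$ probes a table cell outside $\alpha$;*
2. *each seed cell outside $\alpha$ is probed by at most a $4/\lambda$ fraction of $X$.*

The next proposition finds one fragment that is a kernel for many siblings. Its extremal argument follows the proofs of sunflower lemmas [4, 8], with an additional weight for the depth in the tree.

**Proposition 1.** *If at least half of the queries in $I$ are short under $H$, then some fragment is a kernel under $H$ for at least $\lambda/2$ children of one node.*

*Proof.* For a node $v$ and a finite set $\alpha$ of (address, content) pairs, let $d(v,\alpha)$ be the fraction of the queries in $v$ that are short and whose transcript contains $\alpha$. Choose $(v,\alpha)$ to maximize

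$$\Phi(v,\alpha)=d(v,\alpha)\,\lambda^{2|\alpha|-\mathrm{depth}(v)}.$$

The maximum is at least $\Phi(I,\emptyset)\ge1/2$, so $\alpha$ is a fragment and $|\alpha|\le T$. At depth $D$ we have $\Phi\le\lambda^{2T-D}<1/2$. Hence $v$ has depth less than $D$.

Put $d=d(v,\alpha)$. By maximality, for every child $u$ of $v$ and every (address, content) pair $\gamma\notin\alpha$,

$$d(u,\alpha)\le\lambda d,\qquad d(u,\alpha\cup\{\gamma\})\le d/\lambda.$$

The numbers $d(u,\alpha)$ have average $d$. By the first inequality, at least $B/(2\lambda)=\lambda/2$ children satisfy $d(u,\alpha)\ge d/2$.

Fix such a child and consider the queries counted by $d(u,\alpha)$. By the second inequality, each cell outside $\alpha$ is probed by at most a $2/\lambda$ fraction of them. Remove the queries that probe a table cell outside $\alpha$. This removes at most a fraction $2S/\lambda\le1/2$, and the remaining set satisfies Definition 2. □

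### 4.3 Kernels Predict Prefix Sums

Call $H$ *smooth* if $|P_H(x)-P_H(y)|\le\lambda^{1/8}\sqrt{|x-y|}$ for all $x,y\in I$. By (1), (3) and (4), a given pair violates this with probability at most $(q/\lambda^{1/4})^{q/2}\le\lambda^{-q/16}\le\rho$. Thus

$$\Pr[H\text{ is not smooth}]\le N^2\rho\le2^a\rho. \tag{5}$$

Put $\Delta_u=\lambda^{1/8}\sqrt{|u|}$. Let $\mathcal A(\alpha,u)$ be the event that $H$ is smooth and $\alpha$ is a kernel for $u$ under $H$. We say that $\alpha$ *pins* $u$ if $\Pr[\mathcal A(\alpha,u)]\ge\rho$. Whether $\alpha$ pins $u$ depends only on the scheme, not on the seed.

**Proposition 2.** *If $\alpha$ pins $u$, there is a number $z(\alpha,u)$ such that*

$$\Pr\big[H\text{ is smooth, }H\text{ extends }\alpha,\text{ and }|P_H(u)-z(\alpha,u)|>2\Delta_u\big]\le\rho.$$

*Proof.* Let $z$ be a median of $P(u)$ conditional on $\mathcal A(\alpha,u)$. Let $\mathcal A$ be the part of $\mathcal A(\alpha,u)$ on which $P(u)\le z$, so that $\Pr[\mathcal A]\ge\rho/2$. Let $\mathcal B$ be the set of smooth seeds that extend $\alpha$ and have $P(u)>z+2\Delta_u$.

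Fix $H\in\mathcal A$ and a set $X$ as in Definition 2. For a seed cell $c$ outside $\alpha$, let $p_c$ be the fraction of $X$ that probes $c$ under $H$. Set $p_c=0$ for the other seed cells. Then $\sum p_c\le T$ and $p_c\le4/\lambda$, so $\sum p_c^2\le4T/\lambda$.

Take any $H'\in\mathcal B$ and $x\in X$. By smoothness,

$$P_H(x)\le z+\Delta_u<P_{H'}(x).$$

Hence some cell probed by $x$ under $H$ has a different content under $H'$. This cell is outside $\alpha$, since both seeds extend $\alpha$. By Definition 2 it is a seed cell. Averaging over $x\in X$ gives $\sum_{c:H_c\ne H'_c}p_c\ge1$.

Only finitely many seed cells can be probed by short queries. We merge all the others into one coordinate and apply (2):

$$\Pr[\mathcal B]\le\frac2\rho\,e^{-\lambda/(16T)}\le\frac2\rho\,e^{-6a}\le\frac\rho2.$$

The case $P(u)<z-2\Delta_u$ is symmetric. □

### 4.4 Independent Signs Resist Prediction

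With limited independence, the sum over one interval can take a single value with substantial probability. We therefore test many predictions together, using one polynomial of degree two.

**Proposition 3.** *Let the signs be $2q$-wise independent, with $q$ even. Let $J_1,\dots,J_m$ be disjoint nonempty intervals, and put $Y_j=|J_j|^{-1/2}\sum_{i\in J_j}\xi_i$. For any real numbers $y_1,\dots,y_m$,*

$$\Pr\big[\,|Y_j-y_j|\le1/4\text{ for all }j\,\big]\le(32q^2/m)^{q/2}.$$

*Proof.* Define $W_j=\mathrm{sign}(y_j)Y_j$ if $|y_j|\ge1/2$, and $W_j=1-Y_j^2$ otherwise. In both cases, $|Y_j-y_j|\le1/4$ implies $W_j\ge1/4$.

For fully independent signs, the $W_j$ are independent, with mean 0 and variance at most 2. The polynomial $W=\sum_jW_j$ has degree at most 2, so (1) gives $E[W^q]\le(2mq^2)^{q/2}$. The same bound holds under $2q$-wise independence. Apply Markov's inequality to the event $W^q\ge(m/4)^q$. □

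### 4.5 Proof of Theorem 1

Call a pair $(\alpha,v)$ *rich* if $\alpha$ pins at least $\lambda/2$ children of $v$. Call it *accurate* under $H$ if $|P_H(u)-z(\alpha,u)|\le2\Delta_u$ for every child $u$ of $v$ that $\alpha$ pins.

We claim that a fixed rich pair is accurate with probability at most $\rho$. List its pinned children from left to right and keep every $g$-th one, starting with the first, where $g=\lceil256\lambda^{1/4}\rceil$. The left end-points of the kept children delimit

$$m\ \ge\ \lambda/(2g)-2\ \ge\ \sqrt\lambda$$

disjoint intervals $J_j$, each of length at least $g|u|$. Accuracy places the sum over $J_j$ within $4\Delta_u\le\sqrt{|J_j|}/4$ of a number that does not depend on $H$. By Proposition 3, (3) and (4), this has probability at most $(32q^2/\sqrt\lambda)^{q/2}\le\lambda^{-q/8}\le\rho$.

Each of the following events now has probability at most $2^a\rho=2^{-a}$:

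1. $H$ is not smooth.
2. $H\in\mathcal A(\alpha,u)$ for some pair in which $\alpha$ does not pin $u$.
3. The event of Proposition 2 occurs for some pair in which $\alpha$ pins $u$.
4. Some rich pair is accurate.

The first bound is (5), and the others are union bounds over pairs. Since $a\ge5$, the four events have total probability less than $1/2$.

Each query fails to be short with probability at most $1/4$. So with probability at least $1/2$, at least half of the queries are short. Choose such a seed that avoids all four events.

Proposition 1 gives a fragment $\alpha$ that is a kernel for at least $\lambda/2$ children of a node $v$. Since events 1 and 2 fail, $(\alpha,v)$ is rich. Since events 1 and 3 fail and $H$ extends $\alpha$, the pair is accurate. Then event 4 occurs, a contradiction. This proves the theorem with $c=c_0/5$. □

Theorem 1 also limits what precomputation can achieve. When $w=\Theta(n)$, a cost $t=o(\sqrt k)$ requires $(S+2)w\ge N^{\Omega(1/t)}$. In particular, constant cost with growing $k$ requires a table of size $N^{\Omega(1)}$.

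## 5. PROBE-OPTIMAL SCHEMES

We give one scheme for each term of Theorem 1. Neither uses a table. Both follow the recursive splitting of [10, 11, 12], with a larger fan-out.

### 5.1 Codebook Scheme

We first construct signs that are almost $k$-wise independent and then correct them. For $A\subseteq I$, let $\chi_A(\xi)=\prod_{i\in A}\xi_i$. For a distribution $\mu$ on sign vectors, let

$$W_k(\mu)=\sum_{1\le|A|\le k}(E_\mu\chi_A)^2.$$

The distribution is $k$-wise independent exactly when $W_k(\mu)=0$. Correction by mixing is due to Alon, Goldreich and Mansour [2]. The following form is essentially that of O'Donnell and Zhao [14].

**Proposition 4.** *If $0<\eta<1$ and $\sqrt{W_k(\mu)}\le\eta e^{-k}/2$, then $(1-\eta)\mu+\eta\nu$ is $k$-wise independent for some distribution $\nu$.*

*Proof.* We need the vector $y=-\frac{1-\eta}\eta(E_\mu\chi_A)_A$ to lie in the convex hull of the vectors $(\chi_A(\xi))_A$, where $1\le|A|\le k$. If it does not, a separating hyperplane gives a polynomial $f$ of degree at most $k$ with $Ef=0$, $\|f\|_2=1$ and $\max f<\|y\|_2\le e^{-k}/2$. But $\max f\ge\|f\|_1/2\ge e^{-k}/2$ by (1). □

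**Theorem 2.** *For $k\le nw$, there is a $k$-wise independent scheme with no table and cost $O(1+\sqrt{kn/w})$.*

*Proof.* Put $\tau=\lceil\sqrt{kn/w}\rceil\le n$, $b=\lceil n/\tau\rceil$ and $B=2^b$. The dyadic tree with fan-out $B$ has depth at most $\tau$. The seed gives every internal node its own *label*. The label of the root has

$$g=\lceil(k(b+4)+2n+5)/w\rceil=O(\tau)$$

words. Every other label has four words.

*The codebook.* A codebook has one entry for each internal node $v$ and each possible sequence of labels on the path from the root to $v$, inclusive. The entry lists the sums of the children of $v$.

We draw the codebook at random, from the root down, with fresh randomness for each entry. A root entry has the distribution of the child sums of uniform signs. Any other entry has that distribution conditioned on the sum of $v$ listed in the corresponding parent entry.

A codebook and a labelling $H$ determine a sign vector $\xi^H$ at the leaves. For a fixed codebook, a prefix sum is determined by the labels on one path, which occupy $O(\tau)$ words. Let $\mu$ be the distribution of $\xi^H$ for a uniform labelling. With $H$ and $H'$ independent,

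$$W_k(\mu)=E_{H,H'}\sum_{1\le|A|\le k}\chi_A(\xi^H)\chi_A(\xi^{H'}). \tag{6}$$

*Averaging over codebooks.* Fix $H$ and $H'$. If their root labels differ, then over a random codebook $\xi^H$ and $\xi^{H'}$ are independent and uniform. The sum in (6) then has mean zero.

Otherwise, let $V$ be the set of internal nodes whose entire root path has the same labels in $H$ and $H'$. The children of nodes of $V$ that are not themselves in $V$ partition $I$ into $L\le B|V|$ blocks. The two sign vectors are each uniform, have the same block sums, and are independent given these sums. The sum in (6) therefore has mean

$$\sum_{1\le|A|\le k}\|\Pi\chi_A\|_2^2,$$

where $\Pi$ is conditional expectation given the block sums.

The range of $\Pi$ has an orthonormal basis consisting of normalized products of elementary symmetric polynomials, one factor for each block. Every basis function is homogeneous. By Parseval's identity, the last sum equals the number of basis functions with degree between 1 and $k$. This number is at most

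$$\binom{L+k}k\le B^k(1+1/B)^{L+k}\le(2B)^ke^{|V|}.$$

Now let $H$ and $H'$ be random, conditioned on equal root labels. Each other label agrees independently with probability $\pi=2^{-4w}$, and $\pi B\le1/8$. Induction on the height gives $E[e^{|V|}]\le e^2$, because $e(1+\pi e^2)^B\le e^2$. Hence some codebook satisfies

$$W_k(\mu)\le2^{-gw}e^2(2B)^k\le e^{-2k}/(4N^2).$$

We build this codebook into the algorithm.

*Correction.* Apply Proposition 4 with $\eta=1/N$. One more seed word selects $\mu$ with probability $1-1/N$ and $\nu$ otherwise. In the second case, the algorithm samples the entire sign vector from $\nu$, using a stream common to all queries. This takes $O(N)$ expected probes, so it adds $O(1)$ to the cost. The resulting signs are exactly $k$-wise independent. □

### 5.2 Fully Independent Scheme

The exact sums of $B$ children can occupy $\Theta(B)$ words, but a query needs only two boundary values. We make these values conditionally independent, given a short description that all queries share. Decomposing partial sums into product distributions in this way is the idea behind Yu's data structure [20].

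**Theorem 3.** *There is a scheme with fully independent signs, no table, and cost $O(1+n/\log w)$.*

*Proof.* Use as fan-out the largest power of two $B\le\max(2,\sqrt w)$. Sample the number of positive signs at the root from its binomial distribution.

Consider a node with $r\le B$ children of length $\ell$, known to contain $s$ positive signs. Let $C_j$ be the number of positive signs in its first $j$ children, so that $C_0=0$ and $C_r=s$. We must sample $(C_1,\dots,C_{r-1})$ from

$$\mu(C)\ \propto\ \prod_{j=1}^r\binom{\ell}{C_j-C_{j-1}}.$$

Partition $\mathbb Z^{r-1}$ into a grid of cubes with $h=\max(1,\lfloor\sqrt\ell/B^4\rfloor)$ integers on each side. Call a cube *typical* if it contains a point whose increments $C_j-C_{j-1}$ are all within $B\sqrt\ell$ of $\ell/2$. There are at most $(4B^6+2)^B=2^{O(w)}$ typical cubes. Averaged over $s$, the increments are binomial. By Chebyshev's inequality, the other cubes have expected total mass at most $1/(4B)$.

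On a typical cube, $\mu$ varies by a factor $1+O(B^{-2})$. This is trivial if $h=1$. If $h\ge2$, all increments in the cube are within $2B\sqrt\ell\le\ell/8$ of $\ell/2$. In this range the logarithms of consecutive binomial coefficients differ by $O(B/\sqrt\ell)$. Each increment varies by at most $2h$ on the cube, so $\log\mu$ varies by $O(B^2h/\sqrt\ell)=O(B^{-2})$.

We can therefore write

$$\mu=\sum_{Q\text{ typical}}m_Q\,\mathrm{Unif}(Q)+m_0\mu_0,\qquad m_Q=|Q|\min_Q\mu,$$

where $\mu_0$ is a distribution and $E_s[m_0]=O(1/B)$.

The node uses one stream to select a component of this mixture, with $O(1)$ expected probes. If it selects a cube, each coordinate is sampled from a separate stream. A query reads only the coordinates at the two ends of the child it enters, again with $O(1)$ expected probes. If the node selects $\mu_0$, the query samples the whole vector from another stream, with $O(B)$ expected probes.

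Different nodes use disjoint streams, and every split has exactly the distribution induced by uniform signs. The signs are thus fully independent. Each of the $O(1+n/\log w)$ levels costs $O(1)$ probes in expectation. □

When $k>nw$ we have $\sqrt{kn/w}>n$, so Theorem 3 covers the range omitted by Theorem 2. Combining the three theorems gives the optimal cost.

**Corollary 1.** *For $w\ge n$, $1\le k\le N$ and tables of at most $w^{O(1)}$ words, the least cost of a $k$-wise independent scheme is*

$$\Theta\Big(1+\min\Big\{\sqrt{kn/w},\ \frac n{\log w}\Big\}\Big).$$

## 6. APPROXIMATE INDEPENDENCE

Theorem 1 uses exact independence to control very rare events. In this section we allow a constant statistical error, but bound the whole memory. A *table-only algorithm* probes only a table $H$ of $S$ words, drawn from an arbitrary distribution. It returns a number $P_H(x)$ for each query $x\in I$, and its cost is defined as before.

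**Definition 3 (faithful algorithm).** *The algorithm is $k$-faithful if its answers to any $k$ or fewer queries are jointly within total variation distance $1/10$ of the corresponding prefix sums of fully independent signs.*

The analogous guarantee for individual signs takes $O(1)$ probes and $O(k^2)$ words: apply a pairwise independent hash function and look up a random sign. For prefix sums the cost is much higher.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $k\ge Cw^4$, every $k$-faithful table-only algorithm has cost $t\ge cn/\log((S+2)w)$.*

*Proof.* The answer to query 1 is not constant, so $t\ge1$. Let $T=\lceil20t\rceil$ and suppose that $T\le c_0n/\log((S+2)w)$. We choose $C$ large and then $c_0$ small. Let $B$ be the largest power of two not exceeding $Cw^4$, and let $D=\lfloor n/\log B\rfloor$. Then

$$25\le\log B\le n,\qquad T\le w,\qquad T\log(S+2)\le0.01\,D\log B.$$

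Choose $H$, a uniform $x\in I$ and a uniform $j\in\{0,\dots,D-1\}$ independently. Let $v$ and $u$ be the nodes of depths $j$ and $j+1$ that contain $x$ in the tree with fan-out $B$. Let $\alpha$ be the transcript of $x$ if $x$ makes at most $T$ probes, and let $\alpha=\bot$ otherwise.

Let $\omega$ be the distribution of $u$ given $(H,v,\alpha)$. Call a child of $v$ *light* if its $\omega$-probability is at most $B^{-1/2}$. Define *success* as the event that $\alpha\ne\bot$, the child $u$ is light, and $|P_H(x)-P_H(u)|\le4\sqrt{|u|}$.

*Success has probability more than $0.6$.* For fixed $H$, the variable $\alpha$ takes at most $(S+2)^T$ values. Given $\alpha$, the depth-$D$ node containing $x$ therefore has entropy at least $0.99D\log B$. By the chain rule, $\omega$ has average entropy at least $0.99\log B$.

Fewer than $\sqrt B$ children are not light. If their total mass is $\beta$, the entropy of $\omega$ is at most $1+(1-\beta/2)\log B$. Hence $E\beta\le0.1$. Also $\Pr[\alpha=\bot]\le1/20$. Finally, Chebyshev's inequality and faithfulness for two queries show that the last condition fails with probability at most $1/16+1/10$. The three failure probabilities add up to less than $0.4$.

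*Success has probability at most $0.5$.* A transcript $\alpha\ne\bot$ determines the set $K(\alpha)$ of queries that produce exactly this transcript on a table extending it. It also determines their answers. Given $(H,v,\alpha)$, the query $x$ is uniform on $K(\alpha)\cap v$. Thus $\omega$ depends only on $(\alpha,v)$.

Let $\varphi_u(y)$ be the fraction of the queries in $K(\alpha)\cap u$ whose answer is within $4\sqrt{|u|}$ of $y$, or 0 if $K(\alpha)\cap u$ is empty. The conditional probability of success is

$$F_{\alpha,v}=\sum_{u\text{ light}}\omega(u)\,\varphi_u(P(u)).$$

For fixed $v$, the quantity $\max_\alpha F_{\alpha,v}$ is a function of $B\le k$ answers, with values in $[0,1]$. The maximum is over at most $N2^{Tw}\le2^{2w^2}$ transcripts. By faithfulness, it is enough to show that its mean is at most $0.4$ when $P$ consists of prefix sums of independent signs.

Fix $\alpha$, and divide the children of $v$ into $g=2500$ classes by their position modulo $g$. The first members of the classes contribute at most $g/\sqrt B\le0.1$ in total.

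Consecutive members of a class are separated by $g|u|$ independent signs. The sum of these signs lies in a given window of length $8\sqrt{|u|}$ with probability at most

$$\frac{4\sqrt{|u|}+1}{\sqrt{g|u|}}\le0.1.$$

So each later $\varphi_u(P(u))$ has conditional mean at most $0.1$, given the earlier values of $P$ in its class.

We have $\sum_{u\text{ light}}\omega(u)^2\le B^{-1/2}$. By the Azuma–Hoeffding inequality, the contribution of the later members of a class exceeds the sum of their conditional means by more than $0.1/g$ with probability at most $\exp(-\sqrt B/(50g^2))$. Consequently, for large $C$,

$$\Pr\big[\max_\alpha F_{\alpha,v}>0.3\big]\le2^{2w^2}g\exp\big(-\sqrt B/(50g^2)\big)\le0.1.$$

The mean is therefore at most $0.4$, and the two estimates of the success probability contradict each other. □

For $k\le w^{O(1)}$, the bound is attained with a table of $w^{O(1)}$ words. Take the scheme of Theorem 3, with cost $t_0=O(1+n/\log w)$, and stop every query after $R=\lceil100kt_0\rceil$ probes. For any $k$ queries, this changes an answer with probability at most $1/100$.

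The reachable seed cells have names of $O(w)$ bits. Map them into $\Theta((kR)^3)$ random words with a pairwise independent hash function stored in $O(1)$ words. The simulation has the correct distribution until two probed addresses collide, which has probability $O(1/(kR))$ over the $k$ queries. With suitable constants, the algorithm is $k$-faithful and has cost $t_0+O(1)$.

## 7. CONCLUSIONS

Independence has an unavoidable price in range-summation, even when single variables can be generated with one probe. With logarithmic words, an unlimited uniform seed and a polylogarithmic table, the optimal expected cost grows as $\sqrt k$ until $k$ is about $(\log N/\log\log N)^2$. Beyond that point, full independence costs no more, up to a constant factor. Recursive splitting along a binary tree is then within a factor $O(\log\log N)$ of optimal.

Our bounds are asymptotic in $k$ and do not restrict the design of practical 4-wise independent schemes. The scheme of Theorem 2 shows that the lower bound cannot be raised in the cell-probe model. We do not know whether $O(\sqrt k)$ probes can be achieved with efficient computation.
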